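# A Short Proof of the Feedback Capacity of Strongly Connected Finite-State Channels with State Known at the Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shemuel, Sabag and Permuter determined the feedback capacity of strongly connected finite-state channels whose state is known causally at the encoder. It is the limit of the maximal normalized directed information from Shannon strategies to the channel outputs. We give a short, self-contained proof under the same assumptions: finite alphabets, strong connectivity and an arbitrary initial-state distribution. In our code, the encoder waits before each block until the channel enters a randomly chosen target state. The blocks are then independent and have exactly the distribution that appears in the capacity formula, and the decoder searches over the waiting times. The converse takes one recursion and one chain of inequalities. No earlier coding theorem is used. The existence of the limit and the second form of the capacity formula follow from the same argument.

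**Index Terms**—causal state information, directed information, feedback capacity, finite-state channel, Shannon strategies.

## I. Introduction

Shannon [1] showed that an encoder that causally observes an independent and identically distributed (i.i.d.) channel state may code over *strategies*, that is, maps from the current state to the input. Shemuel, Sabag and Permuter [2] extended this result to strongly connected finite-state channels (FSCs) with feedback and causal state information (SI) at the encoder. The strategies remain maps of the current state alone, and mutual information is replaced by directed information (DI). The model includes look-ahead channels, for which a feedback gain was recently established [3]. A survey of DI and feedback capacity is given in [4].

The proof in [2] is the only one we know of in this generality. Its achievability part invokes the general coding theorem of Permuter, Weissman and Goldsmith [5], whose rate involves the worst initial state. The initial state is then removed by a connectivity lemma adapted from [6], an exchange of a minimum and a maximum, and a bound on the effect of conditioning on DI. A super-additivity theorem from [5] supplies the limit. The converse passes through three successive families of auxiliary random variables (RVs), and a separate appendix reduces their cardinality.

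We prove the same theorem from Markov's inequality, Fano's inequality and the weak law of large numbers. The idea is to use connectivity inside the code. Before every block, the encoder waits until the channel visits a target state drawn from the initial-state distribution. Each block is then an independent copy of the experiment that defines the capacity formula, so DIs with different initial states never have to be compared. The decoder does not know when the blocks start, but trying all possibilities costs a number of bits per block that does not grow with the block's length. Error exponents, super-additivity and the minimum over initial states all disappear from the proof.

Several ingredients come from earlier work. Waiting for a state appears in [6, Lemma 2] and [2, Lemma 4], where a single wait serves to compare two DIs. Varshney [7] separates blocks by a fixed-length reset on a channel that admits one, whereas a general strongly connected FSC has no such reset. Searching over unknown positions is familiar from intermittent communication [8]. Code trees are standard in feedback coding [5], [9], [10], and the analysis of threshold decoding follows Shannon [11] and Lomnitz and Feder [12]. Our contribution to achievability is the repeated wait for a random target, which lets these elementary tools prove the whole statement.

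Our converse shortens that of [2] and keeps its central idea. Discarding past states is the Derman–Strauch argument [13], which appears as [2, Lemma 5], and the final bound by DI is Massey's [14]. We draw the strategies directly in their final alphabet, which removes the successive enlargements of the auxiliary RVs. Every fact taken from these works is proved below.

Section II describes the model and states two elementary lemmas. Section III states the capacity theorems, Section IV proves them, and Section V concludes. The lemmas are proved in the appendices.

## II. The Communication Setup and Preliminaries

### A. Notation

We write $x^i=(x_1,\dots,x_i)$, $s_0^i=(s_0,\dots,s_i)$ and $[1:n]=\{1,\dots,n\}$. Logarithms are binary. A *causally conditional distribution* (CCD) is a product of conditional probability mass functions (PMFs) of the form

$$Q(u^N\|y^{N-1})=\prod_{i=1}^N Q(u_i|u^{i-1},y^{i-1}).$$

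The DI is $I(U^N\to Y^N)=\sum_{i=1}^N I(U^i;Y_i|Y^{i-1})$.

### B. The Setting

The input, output and state alphabets $\mathcal X,\mathcal Y,\mathcal S$ are finite. The initial state $S_0$ has an arbitrary distribution $\pi$ and is independent of the message $M$. The channel is a kernel $W$ such that

$$P(y_i,s_i|x^i,s_0^{i-1},y^{i-1},m)=W(y_i,s_i|x_i,s_{i-1}). \tag{1}$$

In a $(2^{nR},n)$ code, $M$ is uniform on $[1:\lceil 2^{nR}\rceil]$, the input $X_i$ is a function of $(M,S_0^{i-1},Y^{i-1})$, and the estimate $\hat M$ is a function of $Y^n$. A rate $R$ is *achievable* if there are such codes with $P_e^{(n)}=\Pr(\hat M\ne M)\to0$ as $n\to\infty$. The supremum of the achievable rates is denoted by $C_{\text{fb-csi}}$.

**Definition 1** (Connectivity [2], [6]). The FSC is *strongly connected* if, for every pair of states $s',s$, some input rule $\{P(x_i|s_{i-1})\}_{i\ge1}$ leads from $S_0=s'$ to $s$ in finitely many steps with positive probability.

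This assumption enters only through the following standard fact, proved in Appendix A.

**Lemma 1.** *For a strongly connected FSC there is a constant $D<\infty$ such that, under i.i.d. uniform inputs, the expected time to reach any given state from any given state is at most $D$.*

### C. Strategies and Directed Information

Let $\mathcal U$ be the set of all maps $u:\mathcal S\to\mathcal X$, so that $|\mathcal U|=|\mathcal X|^{|\mathcal S|}$. Define

$$K(s_0^i,y^i\|u^i)=\pi(s_0)\prod_{j=1}^i W\big(y_j,s_j|u_j(s_{j-1}),s_{j-1}\big),\qquad K(y^i\|u^i)=\sum_{s_0^i}K(s_0^i,y^i\|u^i).$$

Every CCD $Q$ on $\mathcal U^N$ induces the joint distribution

$$P(u^N,s_0^N,y^N)=Q(u^N\|y^{N-1})\,K(s_0^N,y^N\|u^N),\qquad X_i=U_i(S_{i-1}). \tag{2}$$

With this distribution, let

$$I_N=\max_{Q(u^N\|y^{N-1})} I(U^N\to Y^N). \tag{3}$$

The maximum exists by continuity and compactness.

The next lemma, proved in Appendix B, says that auxiliary RVs generated without access to the states matter only through the strategies they select.

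**Lemma 2.** *Let $V_1,\dots,V_N$ be discrete RVs, and let $U_i\in\mathcal U$ be a function of $V_i$. Suppose that, for some CCD $P(v^N\|y^{N-1})$,*

$$P(v^N,s_0^N,y^N)=P(v^N\|y^{N-1})\,K(s_0^N,y^N\|u^N). \tag{4}$$

*Then*

$$I(V^N\to Y^N)=\mathbb E\log\frac{K(Y^N\|U^N)}{P(Y^N)}\le I_N. \tag{5}$$

## III. Main Results

The first theorem is the main result of [2], stated there as Theorem 1.

**Theorem 1.** *For a strongly connected FSC with feedback and SI known causally at the encoder, and for any initial-state distribution, the following limit exists and equals the capacity:*

$$C_{\text{fb-csi}}=\lim_{N\to\infty}\frac1N\max_{Q(u^N\|y^{N-1})}I(U^N\to Y^N). \tag{6}$$

*Here $\mathcal U$ is the set of all $|\mathcal X|^{|\mathcal S|}$ strategies, and the joint distribution is (2).*

The second is the alternative expression of [2, Theorem 2].

**Theorem 2.** *Under the assumptions of Theorem 1,*

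$$C_{\text{fb-csi}}=\lim_{N\to\infty}\frac1N\max\sum_{i=1}^N I(V_i,V_{i-1};Y_i|Y^{i-1}), \tag{7}$$

*where $V_0$ is a constant. The maximum is over discrete alphabets $\mathcal V$, functions $f:\mathcal V\times\mathcal S\to\mathcal X$ and PMFs $\{P(v_i|v_{i-1},y^{i-1})\}_{i=1}^N$, and the joint distribution is*

$$P(v^N,s_0^N,y^N)=\pi(s_0)\prod_{i=1}^N P(v_i|v_{i-1},y^{i-1})\,W\big(y_i,s_i|f(v_i,s_{i-1}),s_{i-1}\big). \tag{8}$$

## IV. Proof of the Feedback Capacity

Sections IV-A and IV-B prove, respectively, the two inequalities

$$\limsup_{N\to\infty}\frac{I_N}{N}\ \le\ C_{\text{fb-csi}}\ \le\ \liminf_{N\to\infty}\frac{I_N}{N}. \tag{9}$$

Together they give Theorem 1, including the existence of the limit. Section IV-C deduces Theorem 2.

### A. Theorem 1 – Proof of Achievability

Rate zero is always achievable, so fix $0<R<\limsup_N I_N/N$ and $\epsilon>0$. Choose an integer $L>D/\epsilon$, and then choose $N$ such that

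$$(N+L)R<I_N-L-2. \tag{10}$$

This is possible because $L$ does not depend on $N$. Both numbers stay fixed as the code length $n$ grows. The code has $k=\lfloor n/(N+L)\rfloor$ blocks of length $N$.

Let $Q$ attain $I_N$, and let $P$ be the corresponding distribution (2). Put $\Lambda(u^N,y^N)=K(y^N\|u^N)/P(y^N)$, with $\Lambda=0$ when $P(y^N)=0$. Lemma 2 with $V_i=U_i$, and the identity $P(u^N,y^N)=Q(u^N\|y^{N-1})K(y^N\|u^N)$, give respectively

$$\mathbb E\log\Lambda(U^N,Y^N)=I_N,\qquad\quad \sum_{u^N}Q(u^N\|y^{N-1})\,\Lambda(u^N,y^N)\le1\quad\text{for every }y^N. \tag{11}$$

*Codebook.* A *tree* $\tau$ labels every output string of length less than $N$ with a strategy. To *run* $\tau$ means to use the channel $N$ times, each time applying to the current state the strategy that labels the outputs seen so far in this run. Let $\tau[y^N]\in\mathcal U^N$ denote the labels along the path $y^N$.

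A random tree is drawn from the root down. The node $y^{i-1}$ receives a label from $Q(\cdot|u^{i-1},y^{i-1})$, where $u^{i-1}$ are the labels of its ancestors. Thus, for every fixed $y^N$,

$$\Pr\big(\tau[y^N]=u^N\big)=Q(u^N\|y^{N-1}). \tag{12}$$

A fixed tree, run from a state with distribution $\pi$, produces $y^N$ with probability $K(y^N\|\tau[y^N])$. Hence a random tree, run from an independent such state, produces strategies and outputs with distribution $P(u^N,y^N)$.

Draw the following, all independently:

- a random tree $\tau_{m,j}$ for each message $m$ and each $j\in[1:k]$;
- target states $\sigma_1,\dots,\sigma_k$, each with distribution $\pi$;
- a uniform filler symbol in $\mathcal X$ for each time.

*Encoding.* To send $m$, the encoder does the following for $j=1,\dots,k$. It sends fillers until the current state equals $\sigma_j$, which takes $T_j\ge0$ channel uses. It then runs $\tau_{m,j}$, and this run is block $j$. After block $k$ it sends fillers. The code consists of the first $n$ steps of this procedure, but in the analysis we let the procedure continue past time $n$.

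*Decoding.* A *schedule* is a vector $t=(t_1,\dots,t_k)$ of nonnegative integers with sum at most $kL$. It is determined by the subset $\{t_1+\dots+t_j+j:\ j\in[1:k]\}$ of $[1:k(L+1)]$, so there are at most $2^{k(L+1)}$ schedules.

Let $\mathbf Y_j(t)$ be the $N$ outputs that follow time $t_1+\dots+t_j+(j-1)N$. These are part of $Y^n$, since $k(N+L)\le n$. A message $m$ *passes* if, for some schedule $t$,

$$G(m,t)\triangleq\prod_{j=1}^k\Lambda\big(\tau_{m,j}[\mathbf Y_j(t)],\mathbf Y_j(t)\big)\ \ge\ 2^{k(I_N-1)}.$$

If exactly one message passes, the decoder outputs it. Otherwise it outputs $1$.

*Analysis of the error probability.* Suppose that $m$ is sent, and let $(\mathbf U_j,\mathbf Y_j)$ be the strategies and outputs of block $j$.

Condition on everything that has happened before the $j$th wait. The target $\sigma_j$, the tree $\tau_{m,j}$ and the future fillers are independent of this past. By Lemma 1, $T_j$ has conditional mean at most $D$, so the wait ends almost surely. Block $j$ then runs an independent random tree from the state $\sigma_j\sim\pi$. Its conditional distribution is therefore $P(u^N,y^N)$, whatever the past. Consequently,

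$$\mathbb E\,T_j\le D\ \text{ for all }j,\qquad\text{and}\qquad(\mathbf U_j,\mathbf Y_j)_{j=1}^k\ \text{ are i.i.d. with distribution }P. \tag{13}$$

The waits may depend on the blocks and on each other. This does not affect the union bound below.

Consider the events

$$\mathcal E_1=\Big\{\sum_{j=1}^kT_j>kL\Big\},\qquad \mathcal E_2=\Big\{\sum_{j=1}^k\log\Lambda(\mathbf U_j,\mathbf Y_j)<k(I_N-1)\Big\},\qquad \mathcal E_3=\{\text{some }m'\ne m\text{ passes}\}.$$

Outside $\mathcal E_1\cup\mathcal E_2$, the vector $(T_1,\dots,T_k)$ is a schedule with which $m$ passes. Hence an error requires one of the three events. We have

$$\Pr(\mathcal E_1)\overset{(a)}{\le}\frac DL<\epsilon,\qquad \Pr(\mathcal E_2)\overset{(b)}{\longrightarrow}0,\qquad \Pr(\mathcal E_3)\overset{(c)}{\le}2^{nR}\,2^{k(L+1)}\,2^{-k(I_N-1)}\overset{(d)}{\longrightarrow}0$$

as $n\to\infty$, where

(a) is Markov's inequality, using (13);

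(b) is the weak law of large numbers, using (13) and the first part of (11);

(c) holds because the trees of a message $m'\ne m$ are independent of each other and of $Y^n$. By (12) and the second part of (11), $\mathbb E[G(m',t)|Y^n]\le1$ for every fixed schedule $t$. We apply Markov's inequality and sum over the wrong messages, of which there are at most $2^{nR}$, and over the schedules;

(d) follows from (10), since $n<(k+1)(N+L)$.

The error probability, averaged over the message and the random choices, is thus at most $\epsilon+o(1)$. Some realization of the trees, targets and fillers does at least as well, and it is a deterministic code as defined in Section II-B. So the least error probability of a $(2^{nR},n)$ code has limit superior at most $\epsilon$. Since $\epsilon$ was arbitrary, $R$ is achievable. ∎

### B. Theorem 1 – Proof of Converse

Take any $(2^{nR},n)$ code, and let $P$ be the distribution it induces. Define

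$$p_i(x|m,y^{i-1},s)=P(X_i=x\,|\,M=m,\,Y^{i-1}=y^{i-1},\,S_{i-1}=s),$$

choosing any PMF when the condition has probability zero.

Consider a second encoder. At time $i$ it uses fresh randomness to draw a strategy $U_i$, whose entries $U_i(s)$, $s\in\mathcal S$, are independent with distributions $p_i(\cdot|M,Y^{i-1},s)$. It then sends $X_i=U_i(S_{i-1})$. Let $\tilde P$ be the resulting distribution.

Under $\tilde P$, the strategy $U_i$ is independent of $S_{i-1}$ given $(M,Y^{i-1})$. Hence the distribution of $X_i$ given $(M,Y^{i-1},S_{i-1})$ is again $p_i$. By (1), both $P$ and $\tilde P$ therefore satisfy the recursion

$$P(m,y^i,s_i)=\sum_{s_{i-1},x_i}P(m,y^{i-1},s_{i-1})\,p_i(x_i|m,y^{i-1},s_{i-1})\,W(y_i,s_i|x_i,s_{i-1}),$$

and both start from $P(m)\pi(s_0)$. In particular, they give the same distribution to $(M,Y^n)$.

Set $V_i=(M,U_i)$. Then

$$\begin{aligned}
(1-P_e^{(n)})\,nR-1&\overset{(a)}{\le} I_P(M;Y^n)\\
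&\overset{(b)}{=}\sum_{i=1}^n I_{\tilde P}(M;Y_i|Y^{i-1})\\
&\overset{(c)}{\le} I_{\tilde P}(V^n\to Y^n)\\
&\overset{(d)}{\le} I_n,
\end{aligned}$$

where

(a) is Fano's inequality;

(b) uses the common distribution of $(M,Y^n)$ and the chain rule;

(c) holds because $M$ is a function of $V^i$;

(d) is Lemma 2. Its hypothesis (4) holds because $M$ is independent of $S_0$ and each $U_i$ is drawn from $(M,Y^{i-1})$ alone.

Dividing by $n$ shows that every achievable rate is at most $\liminf_n I_n/n$. This completes the proof of (9). ∎

### C. Proof of Theorem 2

We show that the maximum in (7) equals $I_N$ for every $N$.

A distribution of the form (8) satisfies (4) with $U_i=f(V_i,\cdot)$. Hence, by Lemma 2,

$$\sum_{i=1}^N I(V_i,V_{i-1};Y_i|Y^{i-1})\le I(V^N\to Y^N)\le I_N.$$

For equality we use the substitution of [2, Lemma 1]. Let $Q$ attain $I_N$, put $V_i=U^i$, and let $f(v,s)$ be the last strategy of $v$ applied to $s$. The resulting distribution has the form (8), and the sum in (7) is $I(U^N\to Y^N)=I_N$. Theorem 2 now follows from Theorem 1. ∎

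**Remark 1.** The analysis in Section IV-A holds for any actual initial state, because $\pi$ is used only to design the code. Thus $C_{\text{fb-csi}}$ and the limit in (6) do not depend on $\pi$.

**Remark 2.** The capacity is the same under the maximal error criterion. Discarding the worse half of the messages leaves a code whose maximal error probability is at most $2P_e^{(n)}$, at a vanishing cost in rate.

## V. Conclusions

Both capacity formulas of [2] for strongly connected FSCs with feedback and causal SI at the encoder were proved from first principles. Waiting for a random target state turns the transmission into i.i.d. blocks, after which achievability is an ordinary threshold-decoding argument with one extra union bound. The converse holds for every FSC, and the two bounds together force the limit to exist. The finite-$N$ bounds, the dynamic program and the $Q$-graph bound of [2] are separate results and were not treated here.

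## Appendix A: Proof of Lemma 1

Under i.i.d. uniform inputs, the states form a Markov chain with transition probabilities $|\mathcal X|^{-1}\sum_{x,y}W(y,s^+|x,s)$. A state path that has positive probability under some input rule also has positive probability in this chain, so the chain is irreducible.

Hence there is $\delta>0$ such that, from any state, any given state is reached within $|\mathcal S|$ steps with probability at least $\delta$. The hitting time exceeds $l|\mathcal S|$ with probability at most $(1-\delta)^l$, so its mean is at most $D=|\mathcal S|/\delta$. ∎

## Appendix B: Proof of Lemma 2

Summing (4) over the later variables and the states gives

$$P(v^i,y^i)=P(v^i\|y^{i-1})K(y^i\|u^i),\qquad P(v^i,y^{i-1})=P(v^i\|y^{i-1})K(y^{i-1}\|u^{i-1}),$$

where $K(y^0\|u^0)=1$. Thus $P(y_i|v^i,y^{i-1})=K(y^i\|u^i)/K(y^{i-1}\|u^{i-1})$ on the support of $P$. The sum

$$I(V^N\to Y^N)=\sum_{i=1}^N\mathbb E\log\frac{P(Y_i|V^i,Y^{i-1})}{P(Y_i|Y^{i-1})}$$

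therefore telescopes to the expectation in (5).

For the inequality, let $Q(u^i\|y^{i-1})$ be the sum of $P(v^i\|y^{i-1})$ over all $v^i$ that select $u^i$. Summing it over $u_i$ gives $Q(u^{i-1}\|y^{i-2})$, read as $1$ when $i=1$. The successive ratios are therefore conditional PMFs, chosen arbitrarily where a denominator vanishes, and $Q$ is a CCD. By (4), $(U^N,S_0^N,Y^N)$ has the distribution (2) for this $Q$. The equality just proved, applied with $U_i$ in place of $V_i$, identifies the expectation in (5) with $I(U^N\to Y^N)$, which is at most $I_N$. ∎
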